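\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{thmtools,thm-restate}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\unif}{\mathsf{unif}}
\newcommand{\DCE}{\mathsf{DCE}}
\newcommand{\ECE}{\mathsf{ECE}}
\newcommand{\Miss}{\mathsf{Miss}}
\newcommand{\one}{\mathsf{1}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mF}{\mathcal{F}}

\title{High dimensional calibration for the cross entropy\\ takes quasi-polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

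\begin{document}
\maketitle

\begin{abstract}
Peng \cite{peng} showed that an online forecaster over $d$ outcomes can reach any fixed $\ell_1$ calibration error in $\mathrm{poly}(d)$ days. That algorithm is designed around a stronger objective, the swap regret of the cross entropy loss, which is also known as KL-calibration.

We prove that the polynomial bound cannot be extended to this objective. Average KL-calibration error $\delta$ requires $d^{(1/2+o(1))\log(d)/\delta}$ days, and this many days suffice. Earlier results gave only a polynomial lower bound for fixed $\delta$. We also determine the minimax error at every polynomial horizon: after $d^a$ days it is $\log(d)/U(a)\pm O(\log\log d)$, where $U(a)$ is the expected number of uniform $[0,1]$ variables needed for their sum to exceed $a$. After $d$ days, for instance, the error is $(1/e+o(1))\log d$.

The same hard sequence shows that $\ell_1$ is the limit of polynomial time calibration among all $f$-divergences. Such a divergence admits a polynomial horizon if and only if it is bounded by a constant multiple of the $\ell_1$ distance.
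\end{abstract}

\section{Introduction}

On each of $T$ days, a forecaster announces a distribution $p_t\in\Delta_d$ and then sees an outcome $X_t\in[d]$, which may be chosen by an adversary. Let $n_p$ be the number of days on which it announces $p$, and let $\nu_p$ be the empirical distribution of the outcomes on those days. The forecaster is \emph{calibrated} if $\nu_p$ is typically close to $p$. It is $\eps$-calibrated in $\ell_1$ if $\sum_p n_p\|\nu_p-p\|_1\le\eps T$ in expectation.

The classical method of \cite{fv} needs a number of days exponential in $d$. Peng \cite{peng} reduced this to $d^{\widetilde O(1/\eps^2)}$. The exponent was then improved to $O(1/\eps)$ \cite{fm}, and it is now known to be $(2+o(1))/\eps$ in high dimension \cite{zou}. We ask whether the \emph{guarantee} can be improved: does a polynomial number of days suffice for a stronger notion of closeness than $\ell_1$?

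\paragraph{Calibration for the cross entropy}
Predictions over large alphabets are usually scored by the cross entropy loss $\log(1/p_t(X_t))$. The corresponding calibration measure is the \emph{KL-calibration error} \cite{lss},
\[
\sum_p n_p\,\KL(\nu_p\|p)\;=\;\sum_{t=1}^T\log\frac1{p_t(X_t)}\;-\;\min_{\phi:\Delta_d\to\Delta_d}\ \sum_{t=1}^T\log\frac1{\phi(p_t)(X_t)}.
\]
The right side is the swap regret of the cross entropy loss. If it equals $\delta T$, then the best recalibration in hindsight divides the perplexity of the forecaster by $e^\delta$.

This measure has a particular place in \cite{peng}. The algorithm there is derived by minimizing the swap regret of the cross entropy, which at first suggests a horizon of about $d^{\log(d)/\eps^2}$. A smoothness argument then removes the factor $\log d$ from the exponent. In the resulting proof, the KL divergence is bounded only for auxiliary predictions that have already seen the outcomes they are scored on. The real predictions are close to the auxiliary ones in $\ell_1$, so they inherit only an $\ell_1$ guarantee. It is not clear from the proof whether giving up the cross entropy is necessary for a polynomial horizon.

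\subsection{Our results}

We show that it is necessary, and we determine the minimax KL-calibration error with its leading constant. The answer involves the renewal function of the uniform distribution. Let $S_n$ be the sum of $n$ independent uniform $[0,1]$ variables, with $S_0=0$, and put
\[
U(a):=\sum_{n\ge0}\PP[S_n\le a]\qquad(a\ge0).
\]
One has $U(a)=e^a$ on $[0,1]$, $U(2)=e^2-e$, and $2a\le U(a)\le 2a+2$ for all $a$.

\begin{restatable}{theorem}{thmUpper}\label{thm:upper}
For $d\ge4$ and $1\le T\le 2^d$, there is a randomized forecaster whose expected KL-calibration error against every adaptive adversary is at most
\[
T\cdot\frac{\log d+O(\log\log(dT))}{U(\log_d T)}.
\]
\end{restatable}

Our main result is the matching lower bound.

\begin{restatable}{theorem}{thmLower}\label{thm:lower}
For $d\ge4$ and $T\ge1$, there is an oblivious adversary against which every forecaster has expected KL-calibration error at least
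\[
T\cdot\frac{\log d-O(\log\log(dT))}{U(\log_d T)}.
\]
This holds even if the forecaster is told, each day, the distribution from which the outcome will be drawn. The bound also holds with probability at least $1-1/N-N^2/T$, where $N=\log_2(dT)$.
\end{restatable}

The hidden constants are absolute, and both theorems also hold for distributional calibration (Definition~\ref{def:cal}). Let $V(d,T)$ be the minimax expected KL-calibration error divided by $T$.

\begin{corollary}\label{cor:main}
Let $d\to\infty$.
\begin{enumerate}
\item[(i)] For every fixed $a\ge0$, we have $V(d,\lceil d^a\rceil)=\log(d)/U(a)\pm O(\log\log d)$.
\item[(ii)] If $\delta=o(\log d)$ and $\delta\ge d^{-o(1)}$, then the least $T$ with $V(d,T)\le\delta$ is $d^{(1/2+o(1))\log(d)/\delta}$.
\end{enumerate}
\end{corollary}

Always predicting the uniform distribution has average error at most $\log d$. By part (i), a polynomial number of days improves on this trivial bound by only a constant factor. By part (ii), the quasi-polynomial horizon $d^{\Theta(\log(d)/\eps^2)}$ from the overview of \cite{peng} is the true cost of average swap regret $\eps^2$ for the cross entropy.

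The obstruction is not special to the KL divergence. Replace $\KL$ in the definition by any $f$-divergence $D_f$. Say that error $\delta$ is \emph{reachable in polynomial time} if there is a constant $a$ such that, for all large $d$, some forecaster guarantees expected error at most $\delta T$ at some horizon $T\le d^a$.

\begin{restatable}{theorem}{thmDich}\label{thm:dich}
For an $f$-divergence $D_f$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every error $\delta>0$ is reachable in polynomial time.
\item[(ii)] Some error $\delta\in(0,\infty)$ is reachable in polynomial time.
\item[(iii)] There is a constant $C$ with $D_f(\nu\|p)\le C\|\nu-p\|_1$ for all $d$ and all $\nu,p\in\Delta_d$.
\end{enumerate}
For the $\chi^2$ divergence, average error $1$ requires $\exp(\Omega(d^{1/4}))$ days.
\end{restatable}

Thus, if an $f$-divergence can be calibrated in polynomial time at all, this already follows from the theorem of \cite{peng}. We do not determine the constant in Corollary~\ref{cor:main}(ii) when $\delta$ is polynomially small in $d$, and we do not claim that the exponent $1/4$ is optimal.

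\subsection{Related work}

\paragraph{High dimensional calibration}
The algorithm of \cite{peng} builds on the swap regret algorithms of \cite{pr,ddfg}, and the same paper proves a lower bound of $d^{\widetilde\Omega(\log(1/\eps))}$ days. Fishelson, Golowich, Mohri and Schneider \cite{fgms} extend the algorithm to general norms through Bregman divergences, and prove a lower bound of $\exp(\mathrm{poly}(1/\eps))$. Fishelson and Mohri \cite{fm} reach $d^{O(1/\eps)}$ days with harmonic weights. Zou \cite{zou} obtains the sharp exponent for the simplex, and Tang \cite{tang} obtains it for the cube and the Euclidean ball. We rely on \cite{tang} for our account of Zou's work. All these lower bounds measure error in a norm, and all are at most polynomial in $d$ at fixed accuracy.

\paragraph{KL-calibration}
Luo, Senapati and Sharan \cite{lss} introduce KL-calibration for binary outcomes, identify it with the swap regret of the cross entropy, and obtain total error $\widetilde O(T^{1/3})$; see also \cite{llr}. In high dimension, the best earlier bounds we know of come from comparison with $\ell_1$. Pinsker's inequality and \cite{zou} give a lower bound of $d^{\Omega(1/\sqrt\delta)}$ days. Mixing the predictions of \cite{fm} with the uniform distribution gives an upper bound of $d^{O(\log(d/\delta)/\delta)}$ days for $\delta\le1$. So the order of the exponent in our upper bound is not new. The new parts are the super-polynomial lower bound, the exact leading constant at every horizon in both directions, and Theorem~\ref{thm:dich}.

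\paragraph{Ideas from earlier work}
We take three ingredients from \cite{peng}: a random choice among sub-forecasters built from time windows, the telescoping of entropy across time scales, and a hard sequence that mixes random labels from a tree of time blocks. Predicting at a random time scale also appears in \cite{drucker,qv}. Our treatment of reused predictions is closest to those of \cite{zou,tang}, where a prediction is tested with randomness that is fresh at each of its uses, or at each of its early uses. Their tests are linear and control a norm, whereas we need the distribution of a likelihood ratio.

\subsection{Technique overview}

This section is informal, and the proofs do not depend on it.

\subsubsection{The forecaster}
Sub-forecaster $u$ keeps its prediction fixed on blocks of $2^u$ days. It mostly predicts the outcome frequency of the preceding block. A small weight goes to a \emph{backup} distribution, which mixes the uniform distribution with the frequencies over recent windows of all dyadic lengths.

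Entropy telescoping shows that consecutive blocks are usually close in Hellinger distance. This makes the error of lower order, except on outcomes that even the backup underestimates by more than a polylogarithmic factor. Such an outcome occurs in a burst: its count barely grows as we enlarge the window, so its frequency halves each time the window doubles. A frequency can halve only about $\log_2d$ times before it falls below $1/d$. This limits the total number of scales at which an outcome can be in a burst.

\subsubsection{Why the renewal function appears}
Write $T=d^a$, and say that a block of $d^x$ days has scale $x\in[0,a]$. Suppose the adversary repeats one random label throughout each block of scale $x$, and the forecaster keeps its prediction fixed on blocks of scale $y$. If $y<x$, the forecaster learns the label quickly. If $y\ge x$, one prediction must cover $d^{y-x}$ unknown labels. In units of $\log d$, its error is about
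\[
\one[y\ge x]\cdot(1-(y-x))_+ .
\]
This is the probability that a uniform $[0,1]$ step from $x$ jumps over $y$. A random walk with such steps jumps over every point exactly once. Hence, if the adversary draws $x$ from the normalized occupation measure of the walk on $[0,a]$, every $y$ has expected error $1/U(a)$. The mirror image of this measure does the same for the forecaster. We prove that, up to lower order terms, neither player gains from any other strategy in the full game.

\subsubsection{Lower bound}
A general forecaster need not use a prediction on a block. It can try many predictions and later reuse those that turned out well. We therefore assign a scale to each \emph{use} of a prediction, by measuring its distance in the tree from a random earlier use of the same prediction. This scale does not depend on the level from which Nature draws the current outcome. Moreover, once we discard the first few uses of each prediction, no day serves as the earlier use much more often than average. Lucky predictions therefore have little influence.

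\section{Preliminary}

\paragraph{Notation}
We write $\log$ for the natural logarithm and $\lg$ for the binary one. Let $[n_1:n_2]=\{n_1,\dots,n_2\}$, $[n]=[1:n]$, $z_+=\max(z,0)$ and $\log_+z=(\log z)_+$. Outcomes are identified with the vertices of the simplex $\Delta_d$, and $\unif$ is its center. The entropy of $y\in\Delta_d$ is $\Ent(y)$. The Hellinger distance $\Hel(y,b)=\|\sqrt y-\sqrt b\|_2$ is a metric, and $\Hel^2(y,b)\le\min\{2,\KL(y\|b)\}$. Throughout, $d\ge4$ and
\[
L=\lg d\ge2,\qquad R=\lfloor\lg T\rfloor,\qquad N=\lg(dT)\ge R+L,\qquad v=1/U(R/L).
\]
A \emph{block of level $j$} is an interval $[(k-1)2^j+1:k2^j]$ with $k\ge1$. The block of level $j$ that contains day $t$ is $B_j(t)$.

\paragraph{Calibration in a divergence}
Let $f:(0,\infty)\to[0,\infty)$ be convex with $f(1)=0$. Nonnegativity is no restriction, since adding a multiple of $r-1$ to $f(r)$ does not change the divergence. Put $g(r)=f(r)/r$, and define $f(0),g(\infty)\in[0,\infty]$ as limits. With the convention $\infty\cdot0=0$,
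\begin{equation}\label{eq:fdiv}
D_f(\nu\|p)=\sum_{i:\,\nu(i)>0}\nu(i)\,g\Big(\frac{\nu(i)}{p(i)}\Big)+f(0)\sum_{i:\,\nu(i)=0}p(i).
\end{equation}
The choice $f(r)=r\log r-r+1$ gives $\KL$, and $f(r)=(r-1)^2$ gives $\chi^2$.

On day $t$ the forecaster chooses a finitely supported distribution $\mu_t$ on $\Delta_d$, using the history and its private coins, and draws $p_t\sim\mu_t$.

\begin{definition}[Distributional and expected calibration error]\label{def:cal}
Let $n_p=\sum_t\mu_t(p)$, and for $n_p>0$ let $\nu_p=\frac1{n_p}\sum_t\mu_t(p)X_t$. The distributional calibration error is
\[
\DCE^f_{\mu,X}=\sum_{p:\,n_p>0}n_p\,D_f(\nu_p\|p).
\]
The expected calibration error $\ECE^f$ is the expectation of this quantity when each $\mu_t$ is replaced by the point mass at $p_t$. We omit the superscript when $D_f=\KL$.
\end{definition}

\paragraph{Adversary model}
An adaptive adversary chooses $X_t$ knowing the algorithm and everything that happened before day $t$, but not the coins of day $t$. An oblivious adversary draws the whole sequence in advance. The value $V(d,T)$ is defined against adaptive adversaries.

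\paragraph{Renewal weights}
Both players will use the following probability distribution on $[0:R]$:
\begin{equation}\label{eq:w}
w_0=v,\qquad w_j=v\cdot\big(U(j/L)-U((j-1)/L)\big)\quad(j\in[R]).
\end{equation}
The facts we need are elementary renewal theory \cite[Chapter XI]{feller}.

\begin{lemma}\label{lem:w}
\begin{enumerate}
\item[(a)] For $0\le a\le a'$, we have $\max\{1,2a\}\le U(a)\le2a+2$ and $a'-a\le U(a')-U(a)\le e(a'-a)$.
\item[(b)] We have $v\ge L/(2N)\ge1/N$, and $v/L\le w_j\le ev/L$ for $j\in[R]$.
\item[(c)] For every $u\in[0:R]$,
\[
\sum_{j=0}^u w_j\,(L-1-(u-j))_+\;\le\;vL\;\le\;\sum_{j=0}^u w_j\,(L-(u-j))_+ .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
View $(S_n)$ as a random walk. The first $n$ with $S_n>a$ has mean $U(a)$, so Wald's identity gives $a\le U(a)/2\le a+1$. On $[0,1]$ we have $\PP[S_n\le a]=a^n/n!$ and $U(a)=e^a$. For $a\ge1$, conditioning on the first step gives $U(a)=1+\int_{a-1}^aU$. So for $a>1$, the derivative $U'(a)=U(a)-U(a-1)$ is the expected number of visits to $(a-1,a]$. There is always a visit, and restarting the walk at the first one bounds the expectation by $U(1)=e$. This proves (a), and (b) follows.

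For (c), let $\mathrm dU$ be the sum of the laws of the $S_n$, which has a unit atom at $0$. For all $a\ge0$,
\[
\int_{[0,a]}(1-(a-x))_+\,\mathrm dU(x)=\sum_{n\ge0}\PP[S_n\le a<S_{n+1}]=1.
\]
Take $a=u/L$, multiply by $vL$, and split the integral according to $j=\lceil Lx\rceil$. Part $j$ has mass $w_j$ under $v\,\mathrm dU$, and $j-1\le Lx\le j$ on it.
\end{proof}

\section{KL-calibrated forecasting in quasi-polynomial rounds}

\thmUpper*

We assume $T=2^R$ until the last proof of this section.

\paragraph{Algorithm description}
Let $\mB_u$ be the set of blocks of level $u$ in $[T]$, and let $Y_B$ be the average outcome on a block $B$. Let $Y_B^-$ be the average outcome on the preceding block of the same level. Let $W_{B,j}$ be the average outcome on the last $2^j$ days before $B$, or on all days before $B$ if there are fewer. If $B$ starts on day $1$, we set $Y_B^-=W_{B,j}=\unif$. The backup distribution and the prediction for $B$ are
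\begin{equation}\label{eq:pred}
M_B=\frac1{R+1}\Big(\unif+\sum_{j=1}^RW_{B,j}\Big),\qquad p_B=\Big(1-\frac1N\Big)Y_B^-+\frac1NM_B .
\end{equation}
Both depend only on the outcomes before $B$.

\begin{algorithm}[!htbp]
\caption{KL-calibrated forecaster}\label{alg:f}
\begin{algorithmic}[1]
\State \textbf{Parameters:} $\pi_u=w_{R-u}$ for $u\in[0:R]$, with $w$ from Eq.~\eqref{eq:w}
\For{$t=1,\dots,T$}
\State Draw a level $u_t\sim\pi$ with fresh coins
\State Predict $p_B$ from Eq.~\eqref{eq:pred}, where $B=B_{u_t}(t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Distributional calibration guarantee}
Let $\mu_t$ put mass $\pi_u$ on $p_{B_u(t)}$ for each $u$. By convexity of $\KL$, merging blocks that share a prediction can only reduce the error. Hence
\[
\DCE_{\mu,X}\le\Phi:=\sum_{u=0}^R\pi_u\sum_{B\in\mB_u}2^u\,\KL(Y_B\|p_B).
\]

\begin{lemma}\label{lem:dist}
For every outcome sequence, $\Phi\le vT(\log d+O(\log N))$.
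\end{lemma}

\begin{proof}
Let $K=N^{15}$, and measure how far the backup underestimates the outcomes of $B$ by
\[
\Miss(B):=\sum_{i\in[d]}Y_B(i)\log_+\frac{Y_B(i)}{K\,M_B(i)} .
\]

\noindent\textbf{Step 1.} We show that every block satisfies
\begin{equation}\label{eq:block}
\KL(Y_B\|p_B)\le(9+64\log N)\,\Hel^2(Y_B,Y_B^-)+\frac2N+\Miss(B).
\end{equation}
Write $y=Y_B$, $b=Y_B^-$, $p=p_B$ and $S=\{i:y_i>4b_i\}$. For $i\in S$ we have $y_i\le4(\sqrt{y_i}-\sqrt{b_i})^2$. Since $p\ge M_B/N$,
\[
\sum_{i\in S}y_i\log\frac{y_i}{p_i}\le4\log(NK)\,\Hel^2(y,b)+\Miss(B).
\]
For $i\notin S$ we may assume $b_i>0$, as otherwise $y_i=b_i=0$. We have $p_i\ge(1-1/N)b_i\ge e^{-2/N}b_i$. Using $\log z\le z-1$ and then $(\sqrt{y_i}+\sqrt{b_i})^2\le9b_i$, we get
\[
y_i\log\frac{y_i}{p_i}\le\frac{2y_i}N+(y_i-b_i)+\frac{(y_i-b_i)^2}{b_i}\le\frac{2y_i}N+(y_i-b_i)+9(\sqrt{y_i}-\sqrt{b_i})^2 .
\]
Finally, $\sum_{i\notin S}(y_i-b_i)=\sum_{i\in S}(b_i-y_i)\le0$. Adding up gives Eq.~\eqref{eq:block}.

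\medskip\noindent\textbf{Step 2.} We sum the first and last terms of Eq.~\eqref{eq:block} with two lemmas, whose proofs follow this one.

\begin{lemma}\label{lem:hel}
$\sum_u\pi_u\sum_{B\in\mB_u}2^u\,\Hel^2(Y_B,Y_B^-)=O(vT)$.
\end{lemma}

\begin{lemma}\label{lem:miss}
$\sum_u\pi_u\sum_{B\in\mB_u}2^u\,\Miss(B)\le vT(\log d+2)$.
\end{lemma}

The middle term contributes $2T/N\le2vT$ in total, so $\Phi\le vT(\log d+O(\log N))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hel}]
Let $\hat B$ be the block one level above $B$ that contains it, and define $\alpha_u,\beta_u\ge0$ by
\[
\alpha_u^2=\sum_{B\in\mB_u}2^u\Hel^2(Y_B,Y_{\hat B})\quad(u<R),\qquad
\beta_u^2=\sum_{B\in\mB_u:\,1\notin B}2^u\Hel^2(Y_B,Y_B^-)\quad(u\le R).
\]
Since $Y_{\hat B}$ is the mean of the averages on its two halves,
\[
\alpha_u^2\le\sum_{B\in\mB_u}2^u\KL(Y_B\|Y_{\hat B})=\sum_{A\in\mB_{u+1}}2^{u+1}\Ent(Y_A)-\sum_{B\in\mB_u}2^u\Ent(Y_B).
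\]
The right side telescopes, so $\|\alpha\|_2^2\le T\log d$.

We pass from a block to its predecessor through their two parents. The parents are equal or consecutive, and each consecutive pair of parents arises once. The triangle inequality and Minkowski's inequality give $\beta_u\le2\alpha_u+\beta_{u+1}/\sqrt2$. As $\beta_R=0$, this yields $\|\beta\|_2\le2\|\alpha\|_2+\|\beta\|_2/\sqrt2$, and so $\|\beta\|_2^2\le47\,T\log d$.

For $u<R$ we have $\pi_u\le ev/L$, hence $\sum_u\pi_u\beta_u^2=O(vT)$. The blocks that contain day $1$ add at most $\sum_u\pi_u2^{u+1}\le8vT$, because every $\pi_u$ is at most $2v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:miss}]
The sum equals $\sum_{t=1}^T c(t)$, where
\[
c(t)=\sum_{u=0}^R\pi_u\log_+\frac{z_u(t)}K,\qquad z_u(t)=\frac{Y_{B_u(t)}(X_t)}{M_{B_u(t)}(X_t)} .
\]
Every entry of $M_B$ is at least $1/(Nd)$, so $c(t)\le\log d$ always. We show that $c(t)\le v\log d$ on all but $T/N$ days. This suffices, because $\log(d)/N\le2v$.

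\medskip\noindent\textbf{Step 1: typical days.}
Let $k_j=k_j(t)$ count the days $s\le t$ in $B_j(t)$ with $X_s=X_t$. Then $1=k_0\le\dots\le k_R$. Put $Q=N^3$ and $q=\lg Q\ge3$, so that $K=Q^5$. Call $t$ \emph{typical} if
\begin{equation}\label{eq:typ}
\frac{k_u}{2^u}\ge\frac{Y_{B_j(t)}(X_t)}Q\quad\text{for all }0\le u\le j\le R,\qquad\text{and}\qquad\frac{k_R}{2^R}\ge\frac1{Qd}.
\end{equation}
Fix $u\le j$, a block $B\in\mB_u$, and the block $A\in\mB_j$ containing it. On the days of $B$ with outcome $i$, the count $k_u$ takes the values $1,2,\dots$ in turn. So at most $2^uY_A(i)/Q$ of these days violate the condition for $(u,j)$. Summing over $i$ and $B$ gives at most $T/Q$ days. The same argument, with $\unif$ in place of $Y_A$, handles the last condition. There are at most $N^2$ conditions, so at most $T/N$ days are not typical.

Fix a typical day and put $\lambda_j=j-\lg k_j$. Since $1\ge Y_{B_j(t)}(X_t)\ge k_j/2^j$, Eq.~\eqref{eq:typ} gives
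\begin{equation}\label{eq:lam}
\lambda_u\le\lambda_j+q\quad(u\le j),\qquad 0\le\lambda_j\le\lambda_R+q\le L+2q .
\end{equation}

\noindent\textbf{Step 2: the cost within a run.}
Call $j<R$ a \emph{jump} if $k_{j+1}\ge(1+1/N)k_j$. Cutting $[0:R]$ after every jump divides it into consecutive \emph{runs} $[s_1:r_1],\dots,[s_n:r_n]$, with $r_n=R$. Define
\[
\ell_x=r_x-s_x\quad(x<n),\qquad \ell_n=R-s_n+L-\lambda_R .
\]
We claim that
\begin{equation}\label{eq:run}
\lg z_u(t)\le\ell_x-(u-s_x)+2q\qquad\text{for }u\in[s_x:r_x].
\end{equation}
Write $B=B_u(t)$. The case $j=u$ of Eq.~\eqref{eq:typ} gives $Y_B(X_t)\le Qk_u2^{-u}$.

If $x<n$, then $r=r_x$ is a jump. So the outcome $X_t$ occurs $k_{r+1}-k_u\ge k_u/N$ times in the part of $B_{r+1}(t)$ before $B$. The window $W_{B,r+1}$ covers these days, hence $M_B(X_t)\ge k_u/(N^22^{r+1})$. Therefore $z_u(t)\le2N^2Q\,2^{r-u}\le Q^22^{r-u}$.

If $x=n$, then $M_B(X_t)\ge1/(Nd)$ gives $z_u(t)\le QNd\,k_R2^{-u}\le Q^22^{L-\lambda_R+R-u}$. This proves Eq.~\eqref{eq:run}.

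\medskip\noindent\textbf{Step 3: the total length of the runs.}
Let $\ell'_x=(\ell_x-3q)_+$. We claim that
\begin{equation}\label{eq:budget}
\sum_{x=1}^n\ell'_x\le L-1 .
\end{equation}
Within a run, $k_j$ grows by a factor of at most $(1+1/N)^R<4$. Hence $\ell_x\le\lambda^*_x-\lambda_{s_x}+2$, where $\lambda^*_x=\lambda_{r_x}$ for $x<n$ and $\lambda^*_n=L$. Let $x_1<\dots<x_m$ be the runs with $\ell'_x>0$. If $m=0$ there is nothing to prove. Otherwise, by Eq.~\eqref{eq:lam},
\begin{align*}
\sum_{h=1}^m\ell_{x_h}&\le\lambda^*_{x_m}-\lambda_{s_{x_1}}+\sum_{h=1}^{m-1}\big(\lambda_{r_{x_h}}-\lambda_{s_{x_{h+1}}}\big)+2m\\
&\le L+2q+(m-1)q+2m\;\le\;L-1+3qm .
\end{align*}
The last step uses $q\ge3$. Subtracting $3qm$ gives Eq.~\eqref{eq:budget}.

\medskip\noindent\textbf{Step 4: averaging over levels.}
Let $u$ lie in run $x$. By Eq.~\eqref{eq:run}, $\lg K=5q$ and $\ell'_x\le L-1$,
\[
\Big(\lg\frac{z_u(t)}K\Big)_+\le(\ell'_x-(u-s_x))_+\le\frac{\ell'_x}{L-1}\,(L-1-(u-s_x))_+ .
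\]
Since $\pi_u=w_{R-u}$, Lemma~\ref{lem:w}(c) applied at $R-s_x$ gives $\sum_{u=s_x}^R\pi_u(L-1-(u-s_x))_+\le vL$. Summing over the runs and using Eq.~\eqref{eq:budget}, we obtain $c(t)\le vL\log2=v\log d$.
\end{proof}

\paragraph{Expected calibration error}
Next we show that sampling the levels affects only the lower order term.

\begin{lemma}\label{lem:sample}
If $T\le2^d$, then Algorithm~\ref{alg:f} has $\ECE\le\E[\Phi]+O(vT\log N)$ against every adaptive adversary.
\end{lemma}

\begin{proof}
Fix $B\in\mB_u$ and let $\xi_t=\one[u_t=u]$. Given the history and $X_t$, this variable has mean $\pi_u$. Define
\[
c_i=\sum_{t\in B}\one[X_t=i],\qquad\tilde c_i=\sum_{t\in B}\xi_t\one[X_t=i],\qquad\tilde n=\sum_i\tilde c_i,\qquad\psi(x)=x\log x .
\]
By convexity of $\KL$, the realized error is at most the sum over all $u$ and $B\in\mB_u$ of
\[
\sum_i\psi(\tilde c_i)-\psi(\tilde n)+\sum_i\tilde c_i\log\frac1{p_B(i)} .
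\]
The term of $B$ in $\Phi$ is the same expression with $\pi_uc_i$ and $\pi_u2^u$ in place of $\tilde c_i$ and $\tilde n$. The last sums have equal expectations, because $p_B$ is fixed before $B$ starts. Jensen's inequality gives $\E[\psi(\tilde n)]\ge\psi(\pi_u2^u)$. Thus $\ECE-\E[\Phi]$ is at most the sum over all blocks of
\[
\Gamma_B:=\E\Big[\sum_i\big(\psi(\tilde c_i)-\psi(\pi_uc_i)\big)\Big].
\]

\noindent\textbf{Case 1: $2^u<dN^4$.} For integers $n\ge0$ we have $\psi(n)\le n+\log n!$. If $t$ is the $h$-th day counted by $\tilde c_i$, then $k_u(t)\ge h$. Hence $\sum_i\psi(\tilde c_i)\le\sum_{t\in B}\xi_t(1+\log k_u(t))$. The count $k_u(t)$ is determined by $X_1,\dots,X_t$ and is at most $c_{X_t}$, so
\[
\E\Big[\sum_i\psi(\tilde c_i)\Big]\le\pi_u2^u+\pi_u\E\Big[\sum_i\psi(c_i)\Big].
\]
This rearranges to $\Gamma_B\le\pi_u2^u\log(e/\pi_u)$, which is at most $\pi_u2^u\log(2eN)$ by Lemma~\ref{lem:w}(b). Since $T\le2^d$, we have $\lg N\le L+1$, and at most $8L$ levels fall under this case. Their total probability is at most $(1+8e)v$, so they contribute $O(vT\log N)$.

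\medskip\noindent\textbf{Case 2: $2^u\ge dN^4$.} The difference $\tilde c_i-\pi_uc_i$ is a martingale sum with second moment at most $\E[c_i]$. By Cauchy--Schwarz, $\sum_i\E|\tilde c_i-\pi_uc_i|\le\sqrt{d2^u}$. On $[0,T]$, the function $\psi_+$ is $N$-Lipschitz and $\psi\le\psi_+\le\psi+1$. Hence $\Gamma_B\le d+N\sqrt{d2^u}\le2N\sqrt{d2^u}$. These levels contribute at most
\[
2NT\sum_{u:\,2^u\ge dN^4}\sqrt{d/2^u}\le7T/N\le7vT .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For general $T$, write $T=\sum_{r\in I}2^r$ with $I\subseteq[0:R]$. Run Algorithm~\ref{alg:f} afresh on consecutive segments of these lengths. By convexity, the total error is at most the sum of the errors on the segments. By Lemmas~\ref{lem:dist} and~\ref{lem:sample}, the segment of length $2^r$ has expected error at most $2^r(\log d+O(\log N))/U(r/L)$. Lemma~\ref{lem:w}(a) gives $U(\log_dT)\le U(r/L)\,(1+e(R+1-r)/L)$, so
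\[
\sum_{r\in I}\frac{2^r}{U(r/L)}\le\frac1{U(\log_dT)}\Big(T+\frac eL\sum_{r=0}^R2^r(R+1-r)\Big)\le\frac{T\,(1+4e/L)}{U(\log_dT)} .
\]
The factor $1+4e/L$ changes $\log d+O(\log N)$ by $O(\log N)$, and $\log N=O(\log\log(dT))$. The same argument without Lemma~\ref{lem:sample} bounds the distributional error.
\end{proof}

\section{Quasi-polynomial lower bound for KL-calibrated forecasting}

\thmLower*

\paragraph{Hard sequence}
In Algorithm~\ref{alg:h}, every block carries a random label. Each day, Nature outputs the label of one of the current blocks, and chooses its level according to the renewal weights.

\begin{algorithm}[!htbp]
\caption{Hard sequence}\label{alg:h}
\begin{algorithmic}[1]
\State For each block $B\subseteq[2^{R+1}]$ of level at most $R$, draw an independent uniform label $Z_B\in[d]$
\For{$t=1,\dots,T$}
\State Draw an independent level $J_t\sim w$, and output $X_t=Z_{B_{J_t}(t)}$
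\EndFor
\end{algorithmic}
\end{algorithm}

We give the forecaster extra information. Let $\mF_t$ be generated by all its private coins, the labels of all blocks of level at least $1$ that start on or before day $t$, and the variables $J_s$ and $Z_{\{s\}}$ for $s<t$. This determines the past outcomes and the conditional law of $X_t$, which is $w_0\unif+\sum_{j=1}^Rw_jZ_{B_j(t)}$.

We bound $\DCE_{\mu,X}$ from below for arbitrary $\mF_t$-measurable $\mu_t$. This covers the error of the sampled predictions too, since we may take $\mu_t$ to be the point mass at $p_t$.

\paragraph{Notations}
Let $n_{p,t}=\sum_{s\le t}\mu_s(p)$. After the game is over, we draw a triple $(t,p,s)$ as follows. The day $t$ is uniform in $[T]$, the prediction $p$ is drawn from $\mu_t$, and the day $s\le t$ is drawn with probability $\mu_s(p)/n_{p,t}$. Define
\[
u=\min\{k\ge0:B_{k+1}(s)=B_{k+1}(t)\}\in[0:R],\qquad J=J_t,\qquad\rho=\frac{\nu_p(X_t)}{p(X_t)}\in(0,\infty].
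\]
We write $\PP'$ and $\E'$ for probability and expectation over the triple alone, and $\PP$ and $\E$ when the randomness of the game is included.

We will use two properties of this experiment. First, given $t$ and $\mF_t$, the law of $(p,s)$ is determined and $J_t$ is still fresh. So
\begin{equation}\label{eq:indep}
\text{conditionally on $t$, $\mF_t$ and $u$, the level $J$ has law $w$.}
\end{equation}
Second, under $\PP'$ the prediction is $p$ and the outcome is $i$ with probability $n_p\nu_p(i)/T$. By Eq.~\eqref{eq:fdiv},
\begin{equation}\label{eq:g}
\DCE^f_{\mu,X}\ge T\cdot\E'[g(\rho)].
\end{equation}

The main lemma says that when $J\le u$, the forecaster underestimates the outcome by a factor of nearly $d/2^{u-J}$. This is what it would suffer by predicting $2^{u-J}$ random labels with the uniform distribution.

\begin{lemma}\label{lem:main}
For an integer $m\ge1$ and a real $Q>0$, let $F$ be the event that $0\le u-J<m$ and $\rho<d\,2^{J-u}/Q$. Then $\PP[F]\le\sqrt{8mN/Q}$.
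\end{lemma}

\begin{proof}
Let $\eta=\sqrt{2mN/Q}$, and call the pair $(t,p)$ \emph{early} if $n_{p,t}<\eta n_p$.

\medskip\noindent\textbf{Step 1.} For each $p$, the days on which it is early form an initial segment of $[T]$, and their total weight $\sum_t\mu_t(p)$ is at most $\eta n_p$. Hence $\PP'[\text{early}]\le\eta$.

\medskip\noindent\textbf{Step 2.} Fix $0\le j\le k\le R$. For a day $s$, consider the blocks of level $j$ inside $B_{k+1}(s)$ that start after day $s$. If $j=0$, include the block $\{s\}$ as well. Let $A_s\subseteq[d]$ be the set of their labels. There are at most $2^{k+1-j}$ such blocks, and their labels are uniform and independent of $\mF_s$. Therefore
\begin{equation}\label{eq:fresh}
\E\Big[\sum_p\mu_s(p)\sum_{i\in A_s}p(i)\Big]\le\frac{2^{k+1-j}}d .
\end{equation}
If $u=k$ and $J=j$, then $X_t\in A_s$. Indeed, $B_j(t)\subseteq B_{k+1}(s)$ and $t\ge s$, which is enough when $j=0$. When $j\ge1$, minimality of $u$ puts $s$ and $t$ in different blocks of level $k$, so $B_j(t)$ starts after $s$.

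\medskip\noindent\textbf{Step 3.} Let $\theta=d\,2^{j-k}/Q$. Let $F_{j,k}$ be the event that $J=j$, $u=k$, $\rho<\theta$ and $(t,p)$ is not early. For every play of the game,
\begin{align*}
\PP'[F_{j,k}]&=\frac1T\sum_t\sum_{p:\,\mu_t(p)>0}\sum_{s\le t}\frac{\mu_t(p)\,\mu_s(p)}{n_{p,t}}\,\one[F_{j,k}]\\
&\le\frac1{\eta T}\sum_s\sum_p\mu_s(p)\sum_t\frac{\mu_t(p)}{n_p}\,\one\big[X_t\in A_s,\ \nu_p(X_t)<\theta p(X_t)\big]\\
&=\frac1{\eta T}\sum_s\sum_p\mu_s(p)\sum_{i\in A_s}\nu_p(i)\,\one[\nu_p(i)<\theta p(i)]\\
&\le\frac\theta{\eta T}\sum_s\sum_p\mu_s(p)\sum_{i\in A_s}p(i).
\end{align*}
The second line uses $n_{p,t}\ge\eta n_p$ and Step 2, and the third is the definition of $\nu_p$. The term for day $s$ in the last line no longer depends on how $p$ is used after day $s$. So Eq.~\eqref{eq:fresh} applies and gives $\PP[F_{j,k}]\le2/(\eta Q)$.

There are at most $mN$ pairs $(j,k)$ with $0\le k-j<m$. With Step 1, we get $\PP[F]\le\eta+2mN/(\eta Q)=2\eta$.
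\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:main} with $m=\lceil L\rceil\le2N$ and $Q=64N^6$. By Lemma~\ref{lem:w}(b),
\begin{equation}\label{eq:F}
\log(d)\cdot\PP[F]\le\frac L{2N^2}\le\frac vN .
\end{equation}
Define
\[
\Lambda=\one[J\le u]\cdot(L-(u-J))_+,\qquad G=(\Lambda\log2-1-\log Q)_+\in[0,\log d].
\]
For the KL divergence, $g(r)=\log r-1+1/r\ge(\log r-1)_+$. If $\Lambda>0$ and $F$ does not occur, then $\rho\ge2^\Lambda/Q$. If $\Lambda=0$, then $G=0$. So $g(\rho)\ge G$ outside $F$, and Eq.~\eqref{eq:g} gives
\begin{equation}\label{eq:path}
\frac{\DCE_{\mu,X}}T\ge\frac1T\sum_{t=1}^TG_t-\log(d)\cdot\PP'[F],\qquad\text{where }G_t=\E'[G\mid t].
\end{equation}

Condition on $t$, $\mF_t$ and $u$, so that $J\sim w$ by Eq.~\eqref{eq:indep}. By Lemma~\ref{lem:w}(c), the mean of $\Lambda$ is at least $vL$, whatever the value of $u$. At most $\lceil L\rceil\le1.5L$ values of $J$ make $\Lambda$ positive, and their probability is at most $(1+1.5e)v\le6v$. Since $G\ge\Lambda\log2-(1+\log Q)\one[\Lambda>0]$, we obtain
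\begin{equation}\label{eq:Gt}
\E[G_t\mid\mF_t]\ge v\log d-6v(1+\log Q)=v(\log d-O(\log N)).
\end{equation}
Eqs.~\eqref{eq:F}, \eqref{eq:path} and~\eqref{eq:Gt} give $\E[\DCE_{\mu,X}]\ge vT(\log d-O(\log N))$. As $v\ge1/U(\log_dT)$ and the error is nonnegative, this proves the bound in expectation.

For the bound in probability, Markov's inequality and Eq.~\eqref{eq:F} show that $\log(d)\cdot\PP'[F]\le v$ except with probability $1/N$. Each $G_t$ is determined by $\mF_t$ and $J_t$ and lies in $[0,L]$. So the terms $G_t-\E[G_t\mid\mF_t]$ are martingale differences with variance at most $L^2/4$. By Chebyshev's inequality, their average is at least $-v$ except with probability $L^2/(4Tv^2)\le N^2/T$. Outside these two events, Eqs.~\eqref{eq:path} and~\eqref{eq:Gt} give the same bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Part (i) follows from the two theorems and Lemma~\ref{lem:w}(a), since $\log_d\lceil d^a\rceil$ is within $1/L$ of $a$.

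For (ii), let $a^*=\log(d)/(2\delta)$, so that $a^*\to\infty$ and $a^*=d^{o(1)}$. Uniformly over $T\le d^{3a^*}$, we have $\log\log(dT)=o(\log d)$, and $T\le2^d$ for large $d$. In this range the theorems give $V(d,T)=(1+o(1))\log(d)/U(\log_dT)$. Fix $\gamma\in(0,1)$ and recall that $2a\le U(a)\le2a+2$. For large $d$, we get $V(d,T)>\delta$ for all $T\le d^{(1-\gamma)a^*}$, and $V(d,T)<\delta$ for $T=\lceil d^{(1+\gamma)a^*}\rceil$.
\end{proof}

\paragraph{Other divergences}
Lemma~\ref{lem:main} does not refer to the KL divergence, so it applies to every $f$.

\thmDich*

\begin{proof}
We first derive a tail bound for $\rho$. Let $m$ be an integer with $1\le m\le L$. Given $u$, the levels $j\ge0$ with $0\le u-j<m$ either include level $0$ or number exactly $m$. In both cases their weight is at least $mv/L\ge m/(2N)$. With $Q=128N^3$, Lemma~\ref{lem:main} gives $\PP[F]\le m/(4N)$. By Eq.~\eqref{eq:indep},
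\begin{equation}\label{eq:tail}
\PP\Big[\rho\ge\frac{d\,2^{-m}}{64N^3}\Big]\ge\frac m{4N}.
\end{equation}

\noindent\textbf{(iii) implies (i).} Theorem 1.1 of \cite{peng} gives, for every $\eps>0$, a forecaster with $\E[\sum_pn_p\|\nu_p-p\|_1]\le\eps T$ for its sampled predictions, against adaptive adversaries, at a horizon $T=d^{\widetilde O(1/\eps^2)}$. Take $\eps=\delta/C$, where we may assume $C>0$. It is clear that (i) implies (ii).

\medskip\noindent\textbf{(ii) implies (iii).} If $f(0)$ and $g(\infty)$ are finite, convexity gives $f(r)\le f(0)(1-r)$ for $r\le1$ and $f(r)\le g(\infty)(r-1)$ for $r\ge1$. Then (iii) holds with $C=\max\{f(0),g(\infty)\}$. We show that (ii) fails in the two remaining cases.

Suppose $f(0)=\infty$, and let the adversary repeat one uniformly random outcome on all days. With probability at least $1-1/d$, the prediction $p_1$ gives positive mass to another outcome. By Eq.~\eqref{eq:fdiv}, the error is then infinite.

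Suppose $g(\infty)=\infty$. Fix $a$, let $T\le d^a$, and take $m=\lfloor L/2\rfloor\ge L/4$ in Eq.~\eqref{eq:tail}. Since $N\le(a+1)L$, the ratio $\rho$ is at least $r_d:=\sqrt d/(64(a+1)^3L^3)$ with probability at least $1/(16(a+1))$. By Eq.~\eqref{eq:g},
\[
\frac{\ECE^f}T\ge\frac{\inf_{r\ge r_d}g(r)}{16(a+1)},
\]
and the right side tends to infinity with $d$.

\medskip\noindent\textbf{The $\chi^2$ divergence.} Here $g(r)\ge(r-2)_+$. Taking $m=1$ in Eq.~\eqref{eq:tail} shows that the expected average error is at least $\frac1{4N}\big(\frac d{128N^3}-2\big)$. If this is at most $1$, then $d\le640N^4$, and so $\lg T\ge(d/640)^{1/4}-\lg d$.
\end{proof}

\end{document}
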